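# SECOND-ORDER CORRECTIONS AND THE WORST-CASE COMPLEXITY OF FEASIBLE TRUST-REGION SQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case iteration counts are determined for the feasibility-perturbed trust-region SQP algorithm of Wright and Tenny. If feasible steps are left unperturbed, as under Euclidean projection, then $\Omega(\epsilon^{-2})$ iterations are needed to reach an $\epsilon$-stationary point on a family of uniformly regular analytic problems in three variables. This holds for all Hessian approximations and all trust-region radii below a fixed cap. Next, any constraint system is considered on which the perturbation retreats from the boundary, near a regular point, by the $q$th power of the step length, $2\le q\le3$. After one bounded variable is appended, a lower bound $\Omega(\epsilon^{-q/(q-1)})$ is proved for all Hessians obeying a bound fixed in advance. Under uniform linear independence, a matching upper bound is proved for perturbations accurate to order $q$. It gives $O(\epsilon^{-3/2})$ when second-order corrections are used. For smooth perturbation rules on compact regular sets, the cases $q=2$ and $q=3$ are exhaustive.

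## 1. Introduction

This paper concerns the nonlinear program

$$\min f(z)\quad\text{subject to}\quad c(z)=0,\quad d(z)\le0, \tag{1.1}$$

where $z\in\mathbb R^n$, and $f$ and the vector functions $c$ and $d$ are three times continuously differentiable. For $z$ in the feasible set $\mathcal F$, let

$$S(z)=\{s\mid \nabla c(z)^Ts=0,\ \ d(z)+\nabla d(z)^Ts\le0\}.$$

Algorithm FP-SQP of Wright and Tenny [17] solves the sequential quadratic programming (SQP) subproblem

$$\min_s\ m(s)\stackrel{\rm def}{=}\nabla f(z)^Ts+\tfrac12s^THs\quad\text{subject to}\quad s\in S(z),\quad\|Ds\|_p\le\Delta. \tag{1.2}$$

It then replaces $s$ by a nearby $\tilde s$ with $z+\tilde s\in\mathcal F$, and tests the step using $f$ as merit function.

The global theory in [17] asks little of the perturbation, and projection onto $\mathcal F$ is sufficient for it. A second-order correction, which makes selected constraints take their linearized values [17, (4.2)], enters only in the local analysis. No iteration bounds are given. Since $H$ and $D$ are left largely to the user, one may ask how fast the algorithm can be made by choosing them well. Without constraints, suitable regularization improves the number of iterations needed for $\epsilon$-stationarity from $O(\epsilon^{-2})$ to $O(\epsilon^{-3/2})$ [8, 15].

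We show that with inequality constraints the answer depends on the perturbation. First, with projection, no choice of Hessians, uniformly equivalent scalings, or bounded radii improves on $\epsilon^{-2}$ (Theorem 3.2). The Hessians may be unbounded and may be chosen with complete knowledge of the problem. Second, for Hessians with a prescribed bound, a similar obstruction can be built over any regular constraint system on which the perturbation retreats from the boundary (Theorem 3.3). Examples include a convex feasible set and a control problem with one input bound. Third, under uniform linear independence, the second-order correction removes the obstruction. Exact Hessians, with a shift in the last iteration only, then give $O(\epsilon^{-3/2})$ (Theorem 4.3).

The mechanism is as follows. A step of length $\ell$ along the boundary may end at a distance of order $\ell^2$ from it. Later steps can recover the resulting loss in $f$, but the acceptance test requires a fixed fraction of the recovery to appear as net decrease. The sum of the squared step lengths is therefore bounded, so a winding path of length $1/\epsilon$ takes order $\epsilon^{-2}$ steps.

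The local role of corrections is classical. Maratos [13] showed that full SQP steps can be rejected near a solution, and Yuan [18] gave an example in which a trust-region method converges only linearly. Byrd, Schnabel, and Shultz [2] use corrections to move away from saddle points. These results do not concern global iteration counts.

The closest lower bounds are those of Cartis, Gould, and Toint [4, 7] for unconstrained problems. They give essentially $\epsilon^{-2}$ for steepest descent and Newton's method, including a trust-region form, and $\epsilon^{-3/2}$ for a broad class of second-order methods. Their $\epsilon^{-2}$ bounds are tied to particular models. Carmon, Duchi, Hinder, and Sidford [3] prove bounds for all methods in high dimension, but the exponent tends to one as more derivatives are bounded and available. Our exponent remains two regardless of the information used. Jarre [11] earlier used a winding valley to force many straight descent steps.

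Upper bounds of order $\epsilon^{-3/2}$ are known for convex feasible sets [5] and for manifolds [1]. Dimou and O'Neill [9] analyze the complexity of a cubic SQP method with corrections for equality constraints. For nonconvex inequalities, Hinder and Ye [10] obtain order $\epsilon^{-7/4}$ with a barrier method, while Nabou and Necoara [14] put higher-order models of the constraints into the subproblem. Our upper bound keeps the linearized constraints of (1.2). It borrows the Hessian shift from [8] and the use of model decrease as an optimality test from [6].

Section 2 states the algorithm and classifies perturbations. The lower bounds are proved in Section 3 and the upper bound in Section 4. Section 5 discusses the scope of the results.

**1.1. Optimality Measures and Notation.** The Lagrangian is $\mathcal L(z,\mu,\lambda)=f(z)+\mu^Tc(z)+\lambda^Td(z)$, and $\mathcal A(z)=\{i\mid d_i(z)=0\}$. The linear independence constraint qualification (LICQ) holds at $z$ if $[\nabla c(z),\nabla d_{\mathcal A(z)}(z)]$ has full column rank. Unsubscripted norms are Euclidean. We call constraint $i$ *tight* for $s$ if $d_i(z)+\nabla d_i(z)^Ts=0$.

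For $z\in\mathcal F$ we use two measures of stationarity:

$$C(z)=\max\{-\nabla f(z)^Tw\mid w\in S(z),\ \|w\|\le1\},$$

$$R(z)=\inf_{\mu,\ \lambda\ge0}\ \big\{\|\nabla_z\mathcal L(z,\mu,\lambda)\|-\lambda^Td(z)\big\}.$$

The first is the measure $C(z,1)$ of [17]. For $w\in S(z)$ and $\lambda\ge0$ we have $-\nabla f^Tw\le-\nabla_z\mathcal L^Tw-\lambda^Td$, so $C\le R$. Lower bounds are proved for $C$ and upper bounds for $R$, so each holds for both measures.

## 2. The Algorithm

A *rule* assigns to some pairs $(z,s)$, with $z\in\mathcal F$ and $s\in S(z)$, a vector $\tilde s$ such that

$$z+\tilde s\in\mathcal F,\qquad\|\tilde s-s\|\le\min(\tfrac12,\beta\|s\|)\,\|s\|, \tag{2.1}$$

where $\beta\ge1$ is a constant. These are conditions (1.4), (1.5), and (4.3) of [17]. We write

$$\mathrm{pred}=-m(s),\qquad\mathrm{ared}=f(z)-f(z+\tilde s).$$

ALGORITHM 2.1 (FP-SQP [17]). Fix $z^0\in\mathcal F$, $\bar\Delta\ge1$, $\Delta_0\in(0,\bar\Delta]$, $\eta\in(0,1/4)$, and $p\in[1,\infty]$. Iteration $k$ is as follows.

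1. Find a global solution $s^k$ of (1.2) with data $z^k,H_k,D_k,\Delta_k$, where $H_k$ is symmetric. Stop if $\mathrm{pred}_k=0$.
2. Set $\rho_k=\mathrm{ared}_k/\mathrm{pred}_k$ if the rule supplies $\tilde s^k$, and $\rho_k=-\infty$ if it does not.
3. If $\rho_k<1/4$, set $\Delta_{k+1}=\frac12\|D_ks^k\|_p$. If $\rho_k>3/4$ and $\|D_ks^k\|_p=\Delta_k$, set $\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$. Otherwise keep the radius.
4. If $\rho_k\ge\eta$, *accept* the step: set $z^{k+1}=z^k+\tilde s^k$ and choose $D_{k+1}$. Otherwise keep $z^k$ and $D_k$.

For the lower bounds we allow more freedom. A *run* is any sequence generated in this way, except that $\Delta_k\in(0,\bar\Delta]$ and $D_k$ may be reset at every iteration. The scaling condition of [17] is in force throughout.

ASSUMPTION 1. *There is $\delta\ge1$ such that $\|D_kw\|_p\le\delta\|w\|$ for all $w$, and $\|D_kw\|_p\ge\delta^{-1}\|w\|$ for all $w\in S(z^k)$.*

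Consequently,

$$\|s^k\|\le B\stackrel{\rm def}{=}\delta\bar\Delta,\qquad B\ge1.$$

All iterates lie in $L_0=\{z\in\mathcal F\mid f(z)\le f(z^0)\}$. Worst cases are taken over problems that satisfy the next assumption with common constants.

ASSUMPTION 2. *There are $M\ge1$ and $\nu\in(0,1]$ with the following properties.*

*(a) The first three derivatives of $f$, $c$, and $d$ are bounded in norm by $M$ within distance $\nu$ of $L_0$, and $f\ge f(z^0)-M$ on $L_0$.*

*(b) For $z\in L_0$, let $\mathcal W(z)=\{i\mid d_i(z)\ge-\nu\}$ and $A(z)=[\nabla c(z),\nabla d_{\mathcal W(z)}(z)]$. Then $\|A(z)y\|\ge\nu\|y\|$ for all $y$.*

Part (b) holds for some $\nu$ on any compact set of feasible points satisfying LICQ.

We classify rules by their effect on tight constraints. Let $q\in[2,3]$.

A rule is *accurate to order $q$* on a set $Z\subset\mathcal F$ if, for some $\beta$ as in (2.1), it supplies $\tilde s$ whenever $z\in Z$, $s\in S(z)$, and $\|s\|\le1/\beta$, and for these pairs

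$$|d_i(z+\tilde s)|\le\beta\big(|d_i(z)|\,\|s\|+\|s\|^q\big)\quad\text{for every tight } i. \tag{2.2}$$

For the opposite property, let $\bar z\in\mathcal F$ satisfy LICQ with $\mathcal A=\mathcal A(\bar z)\ne\emptyset$. Let $v$ be a unit vector with $\nabla c(\bar z)^Tv=0$ and $\nabla d_{\mathcal A}(\bar z)^Tv=0$, and put $\psi=-\sum_{i\in\mathcal A}d_i$. A rule *retreats at order $q$* at $\bar z$ along $v$ if there is $\gamma\in(0,1]$ such that

$$\psi(z+\tilde s)\ge\gamma\|s\|^q \tag{2.3}$$

whenever $\tilde s$ is supplied, every $i\in\mathcal A$ is tight, and

$$\|z-\bar z\|\le\gamma,\qquad\|s\|\le\gamma,\qquad\operatorname{dist}(s,\mathbb Rv)\le\gamma\|s\|. \tag{2.4}$$

**2.1. Rules of Each Order Exist.** We begin with corrections.

LEMMA 2.1. *Suppose that Assumption 2 holds, and let $\theta\in[0,1]$. There is a rule on $L_0$, accurate to order $q$, such that*

$$d_i(z+\tilde s)=d_i(z)+\nabla d_i(z)^Ts-\theta\|s\|^q,\qquad i\in\mathcal W(z). \tag{2.5}$$

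*Euclidean projection is accurate to order 2. In both cases $\beta$ depends only on $M$, $\nu$, and $n$.*

*Proof.* Put $h=(c,d_{\mathcal W(z)})$ and $A=A(z)$. Let $\hat h$ be the required value of $h(z+\tilde s)$. The map

$$w\mapsto w-(A^TA)^{-1}\big[h(z+s+Aw)-\hat h\big]$$

has value $O(\|s\|^2)$ at zero and derivative $O(\|s\|+\|w\|)$. For short $s$ it is therefore a contraction of a ball of radius $O(\|s\|^2)$ into itself. Its fixed point gives $\tilde s=s+Aw$. For short $s$, constraints outside $\mathcal W(z)$ are neither tight nor violated. Hence (2.1) and (2.2) hold.

The projection of $z+s$ is at least as close to $z+s$ as the point just constructed, so it also satisfies (2.1) for short steps. For $q=2$, (2.2) follows from (2.1) and Taylor's theorem. $\square$

With $\theta=0$, (2.5) is the correction of [17], and it is accurate to order 3. With $\theta>0$, the rule also retreats at order $q$ at any $(\bar z,v)$ as above. Margins of this kind, with $2<q<3$, occur in the feasible SQP method of Lawrence and Tits [12].

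Projection can retreat even on a convex set. In $\mathbb R^3$, let

$$d_1(z)=\tfrac12(\|z\|^2-B^2),\qquad d_2(z)=z_3-B/2. \tag{2.6}$$

For $s\in S(z)$ we have $\|z+s\|^2\le B^2+\|s\|^2$, with equality if $d_1$ is tight. Projecting $z+s$ onto the ball preserves $d_2\le0$, so it gives the projection onto $\mathcal F$. The point moves by at most $\|s\|^2/(2B)$, so (2.1) holds for all $\|s\|\le B$. If both constraints are tight, then

$$\psi(z+\tilde s)=\frac B2\Big(1-\frac B{\sqrt{B^2+\|s\|^2}}\Big)=\frac{\|s\|^2}{4B}+O(\|s\|^4).$$

Thus projection retreats at order 2 along the circle $d_1=d_2=0$.

For a control example, let $z_1$ be an input, $z_2=z_1^2$ the resulting state, and $z_3\ge0$ the next input. Simulation with feedback gain $\kappa\ge0$, in the spirit of [16], gives

$$\tilde s=(s_1,\ s_2+s_1^2,\ s_3+\kappa s_1^2). \tag{2.7}$$

This rule is accurate to order 3 if $\kappa=0$. If $\kappa>0$, it retreats at order 2 at the origin along $(1,0,0)$.

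## 3. Lower Bounds

We prove two results. The first concerns an explicit problem and arbitrary Hessians. The second concerns arbitrary retreating rules and bounded Hessians.

**3.1. Technical Results.** The following estimates are also used in Section 4.

LEMMA 3.1. *Let $s$ solve (1.2), and let $\|w\|\le\delta^{-2}\|s\|$.*

*(a) If $w\in S(z)$, then $\mathrm{pred}\ge-\nabla f(z)^Tw-\frac12\|H\|\|w\|^2$.*

*(b) If $(1-\alpha)s+\alpha w\in S(z)$ for all small $\alpha>0$, then $\mathrm{pred}\ge-\nabla f(z)^Tw-\frac32\|H\|\|s\|^2$.*

*(c) If the step is accepted, then $\mathrm{ared}\ge\frac\eta2E$, where $E=f(z+\tilde s)-f(z)-\nabla f(z)^Ts$.*

*Proof.* Assumption 1 gives $\|Dw\|_p\le\delta^{-1}\|s\|\le\Delta$. Part (a) thus follows from $m(s)\le m(w)$.

In (b), the convex combinations are feasible for (1.2), so $\nabla m(s)^T(w-s)\ge0$. Hence

$$\mathrm{pred}=-\nabla m(s)^Ts+\tfrac12s^THs\ge-(\nabla f(z)+Hs)^Tw-\tfrac12\|H\|\|s\|^2,$$

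which proves (b).

Taking $w=0$ shows that $\nabla m(s)^Ts\le0$. Therefore

$$\mathrm{pred}=-\tfrac12\nabla f(z)^Ts-\tfrac12\nabla m(s)^Ts\ge-\tfrac12\nabla f(z)^Ts=\tfrac12(\mathrm{ared}+E).$$

Since $\mathrm{ared}\ge\eta\,\mathrm{pred}\ge0$, part (c) follows. $\square$

**3.2. Result I: Arbitrary Hessians.** Write $z=(x,t)\in\mathbb R^2\times\mathbb R$ and $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$. With $T=1/(40\epsilon)$, consider

$$\min\ \tfrac12\|x\|^2-\tfrac12x^Te(t/B)-2\epsilon t\quad\text{subject to}\quad\tfrac12(1-\|x\|^2)\le0,\quad0\le t\le T, \tag{3.1}$$

starting from $z^0=(e(0),0)$.

THEOREM 3.2. *Let $0<\epsilon\le1/(120B)$. Problem (3.1) has a compact level set and satisfies Assumption 2 with constants independent of $\epsilon$. Suppose that the perturbation leaves $s$ unchanged whenever $z+s\in\mathcal F$. Then, for arbitrary symmetric matrices $H_k$, any run that reaches a point with $C(z)\le\epsilon$ has accepted at least*

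$$\frac{\eta}{(100B\epsilon)^2}$$

*steps.*

*Proof.* We first locate the level set. Write $f=U-2\epsilon t$ and $x=\varrho\,e(t/B+\alpha)$, with $\varrho\ge1$ and $|\alpha|\le\pi$. Then

$$U=\tfrac12\varrho(\varrho-\cos\alpha)\ge0.$$

Since $f(z^0)=0$, points of $L_0$ satisfy $U\le1/20$ and $f\ge-1/20$. It follows that

$$\varrho\le1.1,\qquad\cos\alpha\ge0.9,\qquad|\sin\alpha|\le0.44,\qquad|\alpha|\le\tfrac12. \tag{3.2}$$

Thus $L_0$ is compact, and the derivatives are bounded near it uniformly in $\epsilon$. The gradient of the nonlinear constraint has norm at least one and is orthogonal to the gradients of the bounds. Since $T\ge3$, Assumption 2 follows.

Next we bound $C$ from below. The vector $w=(-x_2/B,\ x_1/B,\ 1)$ generates a screw motion that preserves $U$ and $\|x\|$, and $\|w\|\le3/2$ on $L_0$. If $t\le T-1$, then $w/\|w\|\in S(z)$. Hence

$$C(z)\ge4\epsilon/3\qquad\text{for }z\in L_0\text{ with }t\le T-1. \tag{3.3}$$

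Now consider an accepted step $s=(u,\tau)$. The constraints are concave, so $z+s$ is feasible and $\tilde s=s$. Put $h=\tau/B$, so that $|h|\le1$. Let $e$ and $e'$ be the values of $e(\cdot)$ and its derivative at $t/B$, and let $e^+=e\cos h+e'\sin h$. Direct expansion gives

$$2E=\|u\|^2-u^T(e^+-e)+(1-\cos h)\,x^Te+(h-\sin h)\,x^Te'.$$

We have

$$u^T(e^+-e)\le\tfrac34\|u\|^2+\tfrac13\|e^+-e\|^2=\tfrac34\|u\|^2+\tfrac23(1-\cos h).$$

Also $|h-\sin h|\le h^2/6\le\frac12(1-\cos h)$ for $|h|\le1$. Using (3.2), we obtain

$$2E\ge\tfrac14\|u\|^2+(1-\cos h)\big[\varrho(\cos\alpha-\tfrac12|\sin\alpha|)-\tfrac23\big]\ge\tfrac14\|u\|^2.$$

Lemma 3.1(c) gives $\mathrm{ared}\ge\eta\|u\|^2/16$. The total decrease is at most $1/20$, so summation over accepted steps yields

$$\sum\|u^k\|^2\le1/\eta. \tag{3.4}$$

Finally, suppose that $C(z^N)\le\epsilon$. Let $\vartheta_k=t_k/B+\alpha_k$, so that $\vartheta_0=0$. By (3.2), (3.3), and $T/B\ge3$,

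$$\vartheta_N\ge(T-1)/B-\tfrac12\ge T/(2B).$$

Moreover $|\vartheta_{k+1}-\vartheta_k|\le2$. Since $\|x^k\|$ and $\|x^{k+1}\|$ are at least one, every accepted step satisfies

$$\|u^k\|\ge2\sin\big(\tfrac12|\vartheta_{k+1}-\vartheta_k|\big)\ge\tfrac45|\vartheta_{k+1}-\vartheta_k|.$$

The accepted steps before iteration $N$ therefore satisfy $\sum\|u^k\|\ge2T/(5B)=1/(100B\epsilon)$. The result follows from (3.4) and the Cauchy–Schwarz inequality. $\square$

**3.3. Result II: Arbitrary Retreating Rules.** Let $X=\{x\mid c(x)=0,\ d(x)\le0\}$ be any constraint system, with a rule $(x,u)\mapsto\tilde u$. We append one variable and work on

$$\mathcal F=X\times[0,T],\qquad z=(x,t),\quad s=(u,\tau),\quad\tilde s=(\tilde u,\tau). \tag{3.5}$$

THEOREM 3.3. *Suppose that the rule retreats at order $q$ at $\bar x$ along $v$. Fix $\delta$, $\bar\Delta$, $\eta$, and $\sigma\ge1$. There are a $C^3$ function $U(x,t)$, periodic in $t$, and positive constants $b$ and $\kappa$ such that, for all small $\epsilon>0$, the problem*

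$$\min\ U(x,t)-2\epsilon t\quad\text{over }X\times[0,T],\qquad T=b/(2\epsilon),\qquad z^0=(\bar x,0),$$

*has the following properties.*

*(a) The set $L_0$ is compact, and Assumption 2 holds with constants independent of $\epsilon$.*

*(b) We have $C(z)>\epsilon$ at each $z\in L_0$ with $t\le T-1$.*

*(c) Any run with $\|H_k\|\le\sigma$ needs at least $\kappa\,\epsilon^{-q/(q-1)}$ accepted steps to reach $t\ge T/2$.*

*Proof.* Let $\mathcal A$, $\psi$, and $\gamma$ be as in (2.3). Put $h=(c,d_{\mathcal A})$, and let $\Pi=\Pi(x)$ be the orthogonal projector onto the null space of $\nabla h(x)^T$. By LICQ, there is $K\ge1$ such that the following hold for all $x\in X$ with $\|x-\bar x\|\le1/K$.

(i) The matrix $\nabla h(x)$ has full column rank and $\|\nabla\psi(x)\|\le K$. For each $i\in\mathcal A$ there is a vector $n_i$ with $\|n_i\|\le K$ and $\nabla d_i(x)^Tn_i=1$ that is orthogonal to the other columns of $\nabla h(x)$.

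(ii) If $i\notin\mathcal A$ and $\|u\|\le1/K$, then $d_i(x)+\nabla d_i(x)^Tu<0$.

(iii) If $h(y)=0$ and $\|y-\bar x\|\le1/K$, then $\|x-y\|\le K\big(\|\Pi(x-y)\|+\psi(x)\big)$.

For (iii), note that $\nabla h(x)^T(x-y)=h(x)+O(\|x-y\|^2)$ and $\|h(x)\|\le\psi(x)$. This bounds $(I-\Pi)(x-y)$, and the quadratic term is absorbed when the neighborhood is small.

The implicit function theorem gives a $C^3$ curve $\xi$ with

$$h(\xi(r))=0,\qquad\xi(0)=\bar x,\qquad\xi'(0)=v,\qquad v^T(\xi(r)-\bar x)=r.$$

Choose $0<a\le\min\{1/(8K^2),\ \gamma/(16\beta)\}$ so that $\|\xi'(r)-v\|\le\gamma/8$ for $|r|\le a$. Define

$$y(t)=\xi\big(a\sin(t/B)\big),\qquad b=a^2/128,\qquad\Lambda=1+\delta^2K(1+\tfrac32\sigma B),$$

$$U(x,t)=\Lambda\psi(x)+\tfrac12\|e\|^2,\qquad e\stackrel{\rm def}{=}x-y(t). \tag{3.6}$$

We have $U\ge0$ on $\mathcal F$ and $f(z^0)=0$. On $L_0$, therefore,

$$f\ge-b,\qquad\psi\le U\le b,\qquad\|e\|\le a/8,\qquad\|x-\bar x\|\le2a. \tag{3.7}$$

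Together with (i), (ii), and periodicity, these bounds prove (a). They also give

$$\nabla_xf(z)^Tn_i=-\Lambda+e^Tn_i\le-(\Lambda-1)\le-1. \tag{3.8}$$

To prove (b), define

$$w^{\rm n}=\Big(\sum_{i\in\mathcal A}|d_i(x)|\,n_i,\ 0\Big),\qquad w^{\rm t}=\big(-\Pi e/\|\Pi e\|,\ 0\big),$$

with $w^{\rm t}=0$ if $\Pi e=0$. We have $\|w^{\rm n}\|\le K\psi\le1/K$. By (ii), both $w^{\rm n}$ and $w^{\rm t}/K$ belong to $S(z)$. Moreover,

$$\nabla f(z)^Tw^{\rm n}\le-\psi,\qquad\nabla f(z)^Tw^{\rm t}=-\|\Pi e\|. \tag{3.9}$$

Hence $\psi\le C(z)$ and $\|\Pi e\|\le KC(z)$, and (iii) gives $\|e\|\le2K^2C(z)$. If $t\le T-1$, then $(0,1)\in S(z)$. Since $\|y'(t)\|\le2a$, we obtain

$$C(z)\ge2\epsilon-2a\|e\|\ge2\epsilon-\tfrac12C(z),$$

which proves (b).

For (c), write $P\lesssim Q$ when $P$ is at most a constant times $Q$, the constant being independent of $\epsilon$, the run, and the iteration. Consider an accepted step, and mark values at the new point by a superscript $+$. We claim that

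$$[U-U^+]_+\lesssim\mathrm{pred},\qquad\|u\|^q\lesssim\mathrm{pred}+[U^+-U]_+, \tag{3.10}$$

where $[\cdot]_+$ is the positive part. Both points lie in $L_0$, so

$$\|u\|\le2\|\tilde u\|\le8a\le\min\{1/K,\ \gamma/(2\beta)\}. \tag{3.11}$$

In particular, no $d_i$ with $i\notin\mathcal A$ is tight. We distinguish two cases.

*Case I: Some $i\in\mathcal A$ is not tight.* The vector $w=\|s\|(n_i,0)/(\delta^2K)$ satisfies the hypothesis of Lemma 3.1(b), because it changes only linearized constraints that are not tight. By (3.8) and the choice of $\Lambda$,

$$\mathrm{pred}\ge\Big(\frac{\Lambda-1}{\delta^2K}-\frac32\sigma B\Big)\|s\|=\|s\|.$$

Since $|U^+-U|\lesssim\|s\|$ and $\|u\|^q\le\|s\|$, (3.10) follows.

*Case II: Every $i\in\mathcal A$ is tight.* Here $\psi=-\nabla\psi^Tu\le K\|s\|$, so $\|w^{\rm n}\|\le K^2\|s\|$. Apply Lemma 3.1(a) to $\theta w^{\rm n}$ and to $\ell w^{\rm t}$, where

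$$\theta=1/(\sigma\delta^2K^2),\qquad\ell=\min(\|s\|/\delta^2,\ \|\Pi e\|/\sigma).$$

By (3.9), we get $\mathrm{pred}\ge\frac12\theta\psi$ and $\mathrm{pred}\ge\frac12\ell\|\Pi e\|$. By (iii), $\|e\|\le2K\max(\|\Pi e\|,\psi)$. Since $\psi\le1$, it follows that

$$\psi\lesssim\mathrm{pred},\qquad\|e\|\min(\|s\|,\|e\|)\lesssim\mathrm{pred}. \tag{3.12}$$

Suppose first that $\|s\|\le\|e\|$. Then $\|u\|^q\le\|e\|\|s\|\lesssim\mathrm{pred}$. Since $\|e^+-e\|\lesssim\|s\|$, we also have

$$U-U^+\le\Lambda\psi+\|e\|\,\|e^+-e\|\lesssim\mathrm{pred}.$$

Thus (3.10) holds.

Suppose next that $\|s\|>\|e\|$. Then (3.12) gives $U\lesssim\mathrm{pred}$, which proves the first part of (3.10). Because $U+U^+\le2U+[U^+-U]_+$, the second part will follow from

$$\|u\|^q\lesssim U+U^+. \tag{3.13}$$

If $\|e\|+\|e^+\|\ge\gamma\|u\|/4$, then (3.13) follows from (3.6) and $\|u\|^q\le\|u\|^2$. Otherwise, write

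$$u=(y^+-y)+(e^+-e)+(u-\tilde u).$$

The second term has norm at most $\gamma\|u\|/4$. The third has norm at most $\gamma\|u\|/2$, by (2.1) and (3.11). Hence $\|y^+-y\|\le2\|u\|$, and the choice of $a$ gives

$$\operatorname{dist}(y^+-y,\mathbb Rv)\le\tfrac\gamma8|v^T(y^+-y)|\le\tfrac\gamma4\|u\|.$$

Therefore $\operatorname{dist}(u,\mathbb Rv)\le\gamma\|u\|$, and all conditions in (2.4) hold. From (2.3) we obtain $U^+\ge\psi^+\ge\gamma\|u\|^q$. This proves (3.13) and completes the proof of (3.10).

We now sum over the accepted steps before an iteration $N$ with $t_N\ge T/2$. By (3.7), $\sum\mathrm{pred}_k\le b/\eta$. Also

$$\sum[U_{k+1}-U_k]_+=U_N-U_0+\sum[U_k-U_{k+1}]_+\lesssim1.$$

Hence (3.10) gives $\sum\|u^k\|^q\lesssim1$.

The numbers $t_k/B$ start at zero and change by at most one per iteration. They therefore visit, in order, at least $T/(2\pi B)-1$ consecutive intervals of length one centered at the points $(j+\frac12)\pi$, $j=0,1,\dots$. At a visit to interval $j$, (3.7) gives

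$$(-1)^jv^T(x^k-\bar x)\ge a\cos\tfrac12-a/8\ge3a/4.$$

Thus $x$ moves by at least $3a/2$ between successive visits. Since $\|\tilde u^k\|\le\frac32\|u^k\|$, we have $\epsilon^{-1}\lesssim\sum\|u^k\|$ for small $\epsilon$. If $N_a$ steps were accepted, Hölder's inequality gives $\epsilon^{-1}\lesssim N_a^{1-1/q}$, which proves (c). $\square$

Applied to (2.6), the theorem gives an $\epsilon^{-2}$ lower bound for Euclidean projection onto a convex subset of $\mathbb R^4$. It gives the same bound for the feedback rule (2.7) with positive gain.

## 4. A Matching Upper Bound

In this section Assumption 2 holds, the rule is accurate to order $q$ on $L_0$, and the radius is updated exactly as in Algorithm 2.1. Constants, including those in $O(\cdot)$, depend only on $M,\nu,\beta,\delta$, and $n$.

For $z\in L_0$, let $y=(\mu,\lambda_{\mathcal W(z)})$ minimize $\|\nabla f(z)+A(z)y\|$, without sign restrictions, and set the remaining multipliers to zero. Define

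$$G(z)=\nabla^2_{zz}\mathcal L(z,\mu,\lambda),\qquad g=\nabla f(z)+A(z)y. \tag{4.1}$$

Then $y$ and $G(z)$ are $O(1)$, and $A(z)^Tg=0$. We first compare actual and predicted decrease.

LEMMA 4.1. *There are $K_1\ge1$ and $r_1\in(0,1]$ with the following property. If $s$ solves (1.2) at $z\in L_0$ with $H=G(z)+\omega I$, where $\omega\ge0$, and if $\|s\|\le r_1$, then $\tilde s$ is supplied and*

$$\mathrm{ared}\ge\tfrac12\mathrm{pred}+\tfrac14\omega\|s\|^2-K_1\|s\|^q.$$

*Proof.* Take $r_1\le\min\{1/\beta,\ \nu/(2M)\}$. Then no constraint outside $\mathcal W=\mathcal W(z)$ is tight. Put

$$\zeta_i=d_i(z+\tilde s)-d_i(z)-\nabla d_i(z)^Ts=O(\|s\|^2).$$

Taylor's theorem and (2.1) give

$$\mathcal L(z+\tilde s,\mu,\lambda)-\mathcal L(z,\mu,\lambda)=g^Ts+\tfrac12s^TG(z)s+O(\|g\|\|s\|^2+\|s\|^3).$$

We subtract the constraint terms, using $c(z+\tilde s)=c(z)=0$ and $\nabla c(z)^Ts=0$, to obtain

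$$\mathrm{ared}=\mathrm{pred}+\tfrac12\omega\|s\|^2+\sum_{i\in\mathcal W}\lambda_i\zeta_i+O(\|g\|\|s\|^2+\|s\|^3). \tag{4.2}$$

Let $Q=\mathrm{pred}+(1+\omega)\|s\|^2$. For $i\in\mathcal W$, let $n_i$ be the column of $A(A^TA)^{-1}$ corresponding to $d_i$, where $A=A(z)$. Then $\|n_i\|\le1/\nu$ and $\nabla f(z)^Tn_i=-\lambda_i$. We apply Lemma 3.1(b) in three ways.

First, if $g\neq0$, take $w=-\delta^{-2}\|s\|\,g/\|g\|$. This gives $\|g\|\|s\|=O(Q)$.

Second, if $i\in\mathcal W$ is not tight, both vectors $w=\pm\nu\delta^{-2}\|s\|\,n_i$ are allowed. Hence $|\lambda_i|\|s\|=O(Q)$, and $\lambda_i\zeta_i=O(\|s\|Q)$.

Third, if $i$ is tight, then $|d_i(z)|\le M\|s\|$. Both vectors $w=\pm\nu(M\delta^2)^{-1}|d_i(z)|\,n_i$ lie in $S(z)$ and have norm at most $\delta^{-2}\|s\|$. Hence $|\lambda_id_i(z)|=O(Q)$. Here $\zeta_i=d_i(z+\tilde s)$, so (2.2) gives $\lambda_i\zeta_i=O(\|s\|Q+\|s\|^q)$.

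The last two terms of (4.2) are thus bounded together in magnitude by $K(\|s\|Q+\|s\|^q)$, for some $K\ge1$. Decrease $r_1$ so that $Kr_1\le1/4$, and take $K_1=2K$. $\square$

A short step that ends strictly inside the trust region produces a small residual.

LEMMA 4.2. *There is a constant $K_2$ such that, in the setting of Lemma 4.1, $\|Ds\|_p<\Delta$ implies*

$$R(z+\tilde s)\le K_2(\omega\|s\|+\|s\|^2).$$

*Proof.* The step is a local minimizer of $m$ on the polyhedron $S(z)$. Hence

$$\nabla f(z)+Hs+A\bar y=0$$

for some $\bar y=(\bar\mu,\bar\lambda)$, with $\bar\lambda\ge0$ supported on the tight constraints. Thus $A(\bar y-y)=-g-Hs$. Since $A^Tg=0$, we obtain $\bar y-y=O((1+\omega)\|s\|)$. Taylor's theorem and (2.1) now give

$$\begin{aligned}\nabla_z\mathcal L(z+\tilde s,\bar\mu,\bar\lambda)&=g+G(z)s+A(\bar y-y)+O((1+\omega)\|s\|^2)\\&=-\omega s+O((1+\omega)\|s\|^2).\end{aligned}$$

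Tight constraints satisfy $d_i(z+\tilde s)=O(\|s\|^2)$, so

$$\bar\lambda^Td(z+\tilde s)=O\big((1+\omega\|s\|)\|s\|^2\big).$$

Adding the two estimates proves the result. $\square$

We can now specify the Hessians. Put

$$\Gamma=32K_1\delta^4,\qquad r=\Big(\frac{\epsilon}{K_2(\Gamma+1)}\Big)^{1/(q-1)}.$$

At iteration $k$, solve (1.2) with $H=G(z^k)$. If the predicted decrease is at least $4K_1r^q$, take $H_k=G(z^k)$ and call the iteration *ordinary*. Otherwise take

$$H_k=G(z^k)+\Gamma r^{q-2}I, \tag{4.3}$$

and make this iteration the last.

THEOREM 4.3. *Suppose that Assumptions 1 and 2 hold and that the rule is accurate to order $q$ on $L_0$. Let $\epsilon$ be small enough that $r\le\min(r_1,\Delta_0)$. With the Hessians just specified, Algorithm FP-SQP produces an iterate with $R(z)\le\epsilon$ in at most*

$$2Mr^{-q}+\log_2(2\delta\Delta_0/r)+1$$

*iterations. For fixed $\Delta_0$, this is $O(\epsilon^{-q/(q-1)})$.*

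*Proof.* In an ordinary iteration with $\|s^k\|\le r$, Lemma 4.1 gives $\rho_k\ge1/4$. The radius can therefore be reduced only when $\|s^k\|>r$, and its new value then exceeds $r/(2\delta)$. Hence

$$\Delta_k\ge r/(2\delta) \tag{4.4}$$

up to and including the last iteration.

Among any initial sequence of ordinary iterations, let $N_1$ have $\rho_k\ge1/4$ and let $N_2$ have $\rho_k<1/4$. Each iteration of the first kind reduces $f$ by at least $r^q$, so $N_1\le Mr^{-q}$. These iterations at most double the radius, while the others at least halve it. By (4.4), $N_2\le N_1+\log_2(2\delta\Delta_0/r)$. This proves the iteration bound.

Consider the last iteration, and put $\omega=\Gamma r^{q-2}$. If its predicted decrease is zero, then $s=0$ solves (1.2), so $R(z^k)=0$. Otherwise, its step $s$ satisfies

$$\tfrac12\omega\|s\|^2\le-\nabla f(z^k)^Ts-\tfrac12s^TG(z^k)s<4K_1r^q.$$

The first inequality expresses $m(s)\le0$, and the second holds because the iteration is not ordinary. It follows that $\|s\|<r/(2\delta^2)$, so $\|D_ks\|_p<\Delta_k$ by (4.4).

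Since $K_1\|s\|^{q-2}\le\omega/4$, Lemma 4.1 shows that the step is accepted. By Lemma 4.2,

$$R(z^{k+1})\le K_2(\Gamma r^{q-1}+r^2)\le K_2(\Gamma+1)r^{q-1}=\epsilon.\qquad\square$$

By Lemma 2.1, this method needs $O(\epsilon^{-2})$ iterations with projection, so the exponent in Theorem 3.2 is sharp. With the correction of [17] on $\mathcal W(z)$, it needs $O(\epsilon^{-3/2})$, on (3.1) in particular.

The same method is covered by Theorem 3.3 when $\sigma$ is large. In that construction $\nu$ can be fixed independently of $\Lambda$, and $\psi\le b/\Lambda$ on $L_0$. For large $\sigma$ we therefore have $\mathcal W(z)\supset\mathcal A$. The term $\Lambda\psi$ then only adds $\Lambda$ to the least-squares multipliers indexed by $\mathcal A$, and it cancels from (4.1). Thus $G(z)$ has a bound independent of $\Lambda$, and we may take $\sigma$ above that bound. The shift (4.3) is immaterial, because the last iteration starts at $t\ge T-1-B\ge T/2$.

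Consequently, if a rule is accurate to order $q$ and also retreats at order $q$, the worst-case count of this method over the sets (3.5) has exact order $\epsilon^{-q/(q-1)}$.

Intermediate exponents arise from margins such as (2.5), but not from smooth rules. Call a rule on a compact set $X$ *smooth* if there is a $C^3$ map $P$, defined near $X\times\{0\}$, such that $\tilde u=P(x,u)$ is supplied for all $x\in X$ and all $u\in S(x)$ shorter than a fixed positive length.

THEOREM 4.4. *Let $X$ be compact, with LICQ at every point, and let a smooth rule on $X$ be extended as in (3.5), with $T\ge3$. Exactly one of the following holds.*

*(a) The rule is accurate to order 3. The method of Theorem 4.3 then needs $O(\epsilon^{-3/2})$ iterations, uniformly in $T$ and in all objectives satisfying Assumption 2(a) with given constants.*

*(b) The rule retreats at order 2 at some point. For each $\sigma$, there is then a family of objectives, satisfying Assumption 2 uniformly, on which every run with $\|H_k\|\le\sigma$ needs $\Omega(\epsilon^{-2})$ iterations. The method of Theorem 4.3 attains $O(\epsilon^{-2})$.*

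*Proof.* The two alternatives for the rule are established in the Appendix. Accuracy on $X$ carries over to (3.5), since $\|u\|\le\|s\|$ and the bounds on $t$ keep their linearized values. Assumption 2(b) holds with $\nu$ independent of $T$. Every smooth rule is accurate to order 2 by (2.1). Now apply Theorems 3.3 and 4.3. $\square$

## 5. Conclusions

The second-order correction, used in [17] to obtain superlinear convergence, also changes the global complexity of Algorithm FP-SQP. With projection alone, order $\epsilon^{-2}$ cannot be improved by any choice of Hessians. With the correction and uniform LICQ, the algorithm attains order $\epsilon^{-3/2}$ without strict complementarity or identification of the optimal active set.

The results have several restrictions. The lower bounds use a fixed $\eta>0$ and a fixed cap on the step length, and the hard problems depend on $\epsilon$. In Theorem 3.3 the objective also depends on the Hessian bound $\sigma$. The upper bound counts global solutions of possibly nonconvex subproblems, and its parameters depend on the problem constants. We have not determined whether $O(\epsilon^{-3/2})$ is attainable when LICQ is weakened to the Mangasarian–Fromovitz condition.

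## Appendix A. The Two Alternatives for Smooth Rules

We work under the hypotheses of Theorem 4.4. Let $Q_i(x)$ be the Hessian of $u\mapsto d_i(x+P(x,u))$ at $u=0$. It is Lipschitz continuous on $X$. Uniformly for $x\in X$ and short $u\in S(x)$,

$$d_i(x+\tilde u)-d_i(x)-\nabla d_i(x)^Tu=\tfrac12u^TQ_i(x)u+O(\|u\|^3). \tag{A.1}$$

To see this, replace $u$ by $\alpha u\in S(x)$ with $\alpha\downarrow0$. By (2.1), the left side is $O(\alpha^2)$, so its constant and linear Taylor terms vanish.

Let $N_i(x)$ be the null space of $[\nabla c(x),\nabla d_i(x)]^T$, and consider the condition

$$v^TQ_i(x)v=0\quad\text{whenever }x\in X,\ \mathcal A(x)=\{i\},\ v\in N_i(x). \tag{A.2}$$

Suppose that (A.2) fails at $\bar x$ for a unit vector $v$. Small multiples of $v$ belong to $S(\bar x)$, so feasibility and (A.1) force $v^TQ_i(\bar x)v<0$. By continuity, (A.1) gives (2.3) under (2.4) for some $\gamma>0$. The rule therefore retreats at order 2. It is not accurate to order 3, since (2.2) fails at $\bar x$ for small multiples of $v$.

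Suppose instead that (A.2) holds, and let $X_i=\{x\in X\mid d_i(x)=0\}$. By LICQ, near each point of $X_i$ the equality constraints and the constraints active at that point form part of a $C^3$ coordinate system. This has two consequences.

First, making the other active inequality coordinates slightly negative shows that points with $\mathcal A(x)=\{i\}$ are dense in $X_i$. Since $N_i$ is continuous on $X_i$, the identity in (A.2) holds throughout $X_i$.

Second, if $x\in X$ and $|d_i(x)|$ is small, setting the $d_i$ coordinate to zero gives $x'\in X_i$ with $\|x-x'\|=O(|d_i(x)|)$. This estimate is uniform, because finitely many coordinate boxes cover $X_i$ and $|d_i|$ is bounded away from zero on the rest of $X$.

Now let $i$ be tight for a short step $u\in S(x)$. Then $|d_i(x)|=O(\|u\|)$, so such a point $x'$ exists. Both $\nabla c(x')^Tu$ and $\nabla d_i(x')^Tu$ are $O(|d_i(x)|)$. Hence some $v\in N_i(x')$ satisfies $\|u-v\|=O(|d_i(x)|)$, and

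$$u^TQ_i(x)u=v^TQ_i(x')v+O(|d_i(x)|\,\|u\|)=O(|d_i(x)|\,\|u\|).$$

Substitution in (A.1) gives (2.2) with $q=3$. $\square$
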